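\documentclass[sigconf,nonacm]{acmart}

\usepackage{amsmath,mathtools,amsthm}
\usepackage{cleveref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\conv}{conv}
\providecommand{\R}{\mathbb{R}}
\providecommand{\E}{\mathbb{E}}
\providecommand{\T}{\mathrm{T}}
\providecommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\Fk}{\mathcal{F}_\kappa}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{Evaluation Complexity of Rank-Correlated Surrogate Functions in Information-Geometric Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

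\begin{abstract}
Surrogate-assisted evolution strategies commonly accept a model when its Kendall rank correlation with the objective function reaches a threshold $\bar\tau$, and the known guarantee of monotone improvement assumes that such a model is available. This paper determines how many objective function evaluations that assumption costs. We consider smooth strongly convex functions with condition number $\kappa$ relative to a Gaussian sampling distribution in high dimension $d$. Up to logarithmic factors in the exponent and polynomial factors in $d$, the worst-case cost is $\exp(\Theta(\sqrt{\kappa}\,\bar\tau/(1-\bar\tau)))$. For constant $\kappa$ and $\bar\tau$ close to one it is $d^{\Theta(1/(1-\bar\tau))}$. Polynomial regression attains the upper bound. The lower bound applies to every type of model and every randomized adaptive training procedure, even one that receives exact gradients. Ranking candidate solutions with any fixed advantage over chance can therefore be exponentially harder than minimizing the function. We also prove that the rank-$\mu$ update CMA-ES need not pay this price: a quadratic model fitted with polynomially many evaluations decreases the expected objective value even when its rank correlation is close to zero.
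\end{abstract}

\maketitle
\sloppy

\section{Introduction}

The covariance matrix adaptation evolution strategy (CMA-ES) \cite{cma} and the information-geometric optimization (IGO) framework \cite{igo} access an objective function $f:\R^d\to\R$ only through the ranking of sampled points. An expensive $f$ can thus be replaced by any cheap surrogate $g$ that ranks these points similarly. A widespread rule is to train $g$ until its Kendall rank correlation coefficient with $f$ reaches a threshold $\bar\tau$. The lq-CMA-ES \cite{lq}, for example, uses $\bar\tau=0.85$.

Akimoto \cite{akimoto} gave this rule a theoretical basis. He proved that, on a convex quadratic function, the rank-$\mu$ update CMA-ES decreases the expected objective value whenever the population version of the coefficient exceeds a threshold close enough to one. The surrogate is taken as given in that analysis. Two questions are singled out there as important open problems: how such a surrogate should be trained, and how many evaluations of $f$ this takes. Without an answer, one cannot tell whether the rule saves any evaluations.

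We answer both questions for smooth strongly convex functions in high dimension. Our research question is the following: \emph{how many evaluations are necessary and sufficient to obtain a surrogate whose Kendall coefficient under the sampling distribution is at least $\bar\tau$?} Our contributions are listed below.
\begin{itemize}
\item We determine the logarithm of this number up to logarithmic factors. It is governed by $\sqrt\kappa\cdot\bar\tau/(1-\bar\tau)$, where $\kappa$ is the condition number (\Cref{thm:main}).

\item We give a training procedure that attains the upper bound (\Cref{prop:upper}), and an explicit guarantee for quadratic models of non-quadratic functions (\Cref{prop:quad}).

\item We prove the lower bound for arbitrary models and adaptive queries with exact real answers (\Cref{prop:lower}). For each fixed $\bar\tau>0$ it is exponential in $\sqrt\kappa$, whereas the cost of minimization is linear in $\sqrt\kappa$.

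\item We show that a least-squares quadratic surrogate gives monotone improvement on the whole class at polynomial cost, including on functions for which the Kendall rule rejects it (\Cref{thm:descent}).
\end{itemize}

\section{Information-Geometric Optimization}\label{sec:igo}

\paragraph{IGO Update with a Surrogate}
Let $\theta=(m,C)$. The Gaussian IGO algorithm, which is the rank-$\mu$ update CMA-ES, draws $x_1,\dots,x_\lambda$ independently from $\mathcal N(m,C)$. If $r_i$ is the rank of $g(x_i)$ in increasing order, it moves to $\theta+\alpha\Delta_g$, where
\begin{equation*}
\Delta_g=\sum_{i=1}^\lambda w_{r_i}\bigl(x_i-m,\ (x_i-m)(x_i-m)^\T-C\bigr).
\end{equation*}
Here $\alpha$ is the learning rate and $w_1,\dots,w_\lambda$ are fixed weights. Progress is measured by $J(\theta)=\E[f(X)]$, and the quality of $g$ by the population Kendall coefficient
\begin{equation*}
\tau(f,g)=\E\bigl[\sgn(f(X)-f(X'))\,\sgn(g(X)-g(X'))\bigr],
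\end{equation*}
where $X,X'\sim\mathcal N(m,C)$ are independent. All of these notions are affine invariant, so we take $\theta=(0,I)$ from now on.

\paragraph{Objective Functions}
Let $\Fk$ be the set of $1$-strongly convex functions on $\R^d$ with a $\kappa$-Lipschitz gradient. Their Hessians satisfy $I\preceq\nabla^2f\preceq\kappa I$ almost everywhere. In the original coordinates, the condition reads $C^{-1}\preceq\nabla^2 f\preceq\kappa C^{-1}$, up to a positive factor that our procedures do not need to know. Thus $\kappa$ is the ill-conditioning that the covariance matrix has not absorbed.

\paragraph{Notation}
We write $\abs{\cdot}$ for the Euclidean norm, $\norm{\cdot}_F$ for the Frobenius norm, $\norm{h}=\E[\abs{h(X)}^2]^{1/2}$, and $\sigma_h^2=\Var h(X)$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants.

\section{Cost of a Surrogate Function}\label{sec:main}

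A \emph{training procedure} evaluates $f$ exactly at points of $\R^d$, chosen adaptively and possibly at random, and returns a measurable function $g$. Its computation is unrestricted. Let $N^*=N^*(d,\kappa,\bar\tau)$ be the smallest positive integer such that some procedure with at most $N^*$ evaluations achieves $\tau(f,g)\geq\bar\tau$ with probability at least $2/3$ for every $f\in\Fk$.

\begin{assumption}\label{asm}
We have $\kappa\geq2$, $0<\bar\tau<1$ and $d\geq c_0\kappa^6/(1-\bar\tau)^2$, where $c_0$ is a sufficiently large absolute constant.
\end{assumption}

This assumption is in force in \Cref{sec:main,sec:upper,sec:lower}. The constant $c_0$ is fixed after all others, so $d$ may be assumed to exceed any absolute constant that occurs in the proofs.

\begin{theorem}\label{thm:main}
Let $\omega=\bar\tau/(1-\bar\tau)$. There are absolute constants $c_1,c_2>0$ such that
\begin{align}
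\ln N^*&\geq c_1\,\omega\,(\sqrt\kappa+\ln d)-7\ln d,\label{eq:lower}\\
\ln N^*&\leq c_2\bigl(1+\omega\sqrt\kappa\,\ln(2/\bar\tau)\bigr)\ln d.\label{eq:upper}
\end{align}
The lower bound remains true if each evaluation also returns $\nabla f$.
\end{theorem}
\begin{proof}
Combine \Cref{prop:upper,prop:lower}.
\end{proof}

The theorem has three main consequences.

First, high thresholds are expensive even on well-conditioned functions. For fixed $\kappa$ and $\bar\tau$ close to one, the two bounds match:
\begin{equation*}
N^*=d^{\,\Theta(1/(1-\bar\tau))}.
\end{equation*}
This holds down to $1-\bar\tau$ of order $d^{-1/2}$.

Second, no fixed positive threshold is cheap. For fixed $\bar\tau$ and $d$ polynomial in $\kappa$, the order of $\ln N^*$ lies between $\sqrt\kappa$ and $\sqrt\kappa\ln\kappa$ as $\kappa\to\infty$. In comparison, the accelerated gradient method reduces the optimality gap by a factor $\varepsilon$ with $O(\sqrt\kappa\ln(2/\varepsilon))$ gradient evaluations \cite{nesterov}. In the worst case, a single acceptable surrogate costs exponentially more than solving the optimization problem.

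Third, the theorem locates the thresholds that a polynomial budget can guarantee. With $d^p$ evaluations, $p\geq3$ and $d\geq4c_0\kappa^6$, the largest such threshold lies between $1/(2\sqrt\kappa)$ (by \Cref{prop:quad}) and $O(p\ln d/\sqrt\kappa)$.

Let us compare these statements with earlier results. Theoretical studies of surrogate-assisted evolution strategies postulate the quality of the model, either as a Gaussian error \cite{kayhani} or as a correlation \cite{akimoto}. Recent convergence analyses \cite{kimura,gissler} use the true ranking. The closest results come from learning theory. Under the Gaussian distribution, Klivans, O'Donnell and Servedio \cite{kos} showed that general convex \emph{sets} have sample complexity $\exp(\tilde\Theta(\sqrt d))$ at constant accuracy. De and Servedio \cite{de} showed that the advantage attainable for such sets with polynomially many membership queries is between the orders $1/\sqrt d$ and $\ln d/\sqrt d$. Low-degree regression for Lipschitz functions and for Lipschitz convex functions, with absolute $L^2$ error, is studied in \cite{bizeul,pinto}.

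We borrow two ideas from this literature: Hermite approximation, and hard instances made of many random constraints. Its bounds do not give a dependence on $\kappa$, and a membership query returns one bit, whereas an exact value may carry unlimited information. We are not aware of an earlier version of either bound in \Cref{thm:main}.

\section{Polynomial Surrogates}\label{sec:upper}

Let $\Pi_k$ be the orthogonal projection, with respect to $\norm{\cdot}$, onto polynomials of degree at most $k$. For $j\geq1$, let $W_j=\norm{\Pi_jf-\Pi_{j-1}f}^2$, so that $\sigma_f^2=\sum_{j\geq1}W_j$. Convexity forces the quadratic part of $f$ to control all the higher parts.

\begin{lemma}\label{lem:tail}
For $f\in\Fk$ and $k\geq2$,
\begin{equation*}
\norm{f-\Pi_kf}^2\leq\frac{(\kappa-1)^2}{2\kappa\,k(k+1)}\,W_2 .
\end{equation*}
Moreover, $W_2\geq d/2$ and $\norm{\nabla f}^2\leq2\kappa\sigma_f^2$.
\end{lemma}
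\begin{proof}See \Cref{proof:tail}.\end{proof}

We estimate $\Pi_kf$ by the weighted least-squares method of Cohen and Migliorati \cite{cohen}. Let $\psi(x)$ be the vector of the $D_k=\binom{d+k}{k}$ orthonormal Hermite polynomials of degree at most $k$. Draw $z_1,\dots,z_N$ independently with density $\abs{\psi}^2/D_k$ relative to $\mathcal N(0,I)$. Let $\hat f_k$ be a polynomial $p$ of degree at most $k$ that minimizes $\sum_i(f(z_i)-p(z_i))^2/\abs{\psi(z_i)}^2$.

\begin{lemma}[cf.\ \cite{cohen}]\label{lem:ls}
If $N\geq8D_k\ln(20D_k)$, then with probability at least $0.9$,
\begin{equation*}
\norm{\hat f_k-\Pi_kf}^2\leq\frac{80D_k}{N}\norm{f-\Pi_kf}^2 .
\end{equation*}
\end{lemma}
\begin{proof}See \Cref{proof:ls}.\end{proof}

The next lemma converts statements about values into statements about ranks.

\begin{lemma}\label{lem:rank}
Let $\delta=\kappa^{3/2}/\sqrt d$. For $f,h\in\Fk$ and square-integrable $g$,
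\begin{align}
\abs[\big]{\tau(f,h)-\tfrac2\pi\arcsin\corr(f,h)}&\lesssim\delta^{1/3},\label{eq:arcsin}\\
\abs{\tau(f,g)-\tau(f,h)}&\lesssim\norm{g-h}/\sigma_h+\delta,\label{eq:perturb}
\end{align}
where $\corr(f,h)$ is the Pearson correlation of $f(X)$ and $h(X)$.
\end{lemma}
\begin{proof}See \Cref{proof:rank}.\end{proof}

We first apply these lemmas to the quadratic model.

\begin{proposition}\label{prop:quad}
Let $f\in\Fk$ and $N=d^3$. With probability at least $0.9$,
\begin{equation*}
\tau(f,\hat f_2)\geq\frac2\pi\arctan\frac{\sqrt{12\kappa}}{\kappa-1}-O\bigl(\sqrt\kappa\,d^{-1/6}\bigr)\geq\frac1{2\sqrt\kappa}.
\end{equation*}
\end{proposition}
\begin{proof}See \Cref{proof:quad}.\end{proof}

For example, the threshold $0.85$ is reached on all of $\mathcal F_{2.2}$ once $d$ is large. Other thresholds are reached by raising the degree.

\begin{proposition}\label{prop:upper}
Inequality \eqref{eq:upper} holds, and it is attained by a polynomial surrogate of degree $O(1+\omega\sqrt\kappa\ln(2/\bar\tau))$.
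\end{proposition}
\begin{proof}See \Cref{proof:upper}.\end{proof}

\section{Hard Objective Functions}\label{sec:lower}

The lower bound is obtained in three steps. We perturb a sphere function by a rapidly varying random field. We then turn the result into a member of $\Fk$ on which an exact query reveals only polynomially many bits. Finally, we show that the perturbations at a very large number of random points are essentially independent.

\paragraph{Random Fields}
We use two stationary fields $S$ on $\R^d$, each with a parameter $n$ such that $\Var S(0)\asymp n$. They produce the terms $\omega\ln d$ and $\omega\sqrt\kappa$ in \eqref{eq:lower}, respectively.
\begin{itemize}
\item[(G)] Let $n=d$ and $S=\sqrt d\,G$, where $G$ is the centered Gaussian field with covariance $\exp(-\abs{y-y'}^2/2)$.
\item[(P)] Let $n=d/\kappa$. Take a homogeneous Poisson process $\Xi$ with $n$ points on average in a ball of radius $\sqrt d$, and set
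\begin{equation*}
S(y)=\sum_{\xi\in\Xi}\phi\Bigl(\frac{d-\abs{y-\xi}^2}{2}\Bigr),
\end{equation*}
where $\phi(0)=0$ and $\phi'(t)=\min\{\max\{t,0\},1\}$.
\end{itemize}
Given $c_*\geq1$, call $y$ \emph{regular} if $\abs{S(y)}\leq c_*d$, $\abs{\nabla S(y)}\leq c_*d$, and for all $v\in\R^d$,
\begin{equation}\label{eq:regular}
-c_*n\abs v^2\leq S(y+v)-S(y)-\nabla S(y)^\T v\leq c_*d\abs v^2 .
\end{equation}
In case (P), the two sides differ by the factor $\kappa$. This asymmetry permits a large perturbation without loss of convexity.

\begin{lemma}\label{lem:regular}
There is an absolute constant $c_*$ such that, for both fields, every fixed $y$ is regular with probability at least $1-3e^{-n/3}$.
\end{lemma}
\begin{proof}See \Cref{proof:regular}.\end{proof}

For a frequency parameter $1\leq K\leq\sqrt d$, define
\begin{equation*}
Y(x)=\frac34\abs x^2+A\,S(\beta x),\quad\beta=\sqrt{\frac Kd},\quad A=\frac{d}{16c_*nK}.
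\end{equation*}

\paragraph{Finitely Many Answers}
The function $Y$ need not belong to $\Fk$, and its exact values carry infinitely many bits. One operation removes both defects. We take the convex envelope of paraboloids lying above the graph, as in the extension formula of \cite{azagra}, but admit only paraboloids from a finite grid. By Carath\'eodory's theorem, each query then sees at most $d+2$ of them.

\begin{lemma}\label{lem:envelope}
There are a finite set $\mathcal H\subset\Fk$ and a random $f\in\mathcal H$, determined by $S$, with the following properties.
\begin{itemize}
\item[(a)] For every $z\in\R^d$, the pair $(h(z),\nabla h(z))$ takes at most $\exp(d^3)$ values as $h$ ranges over $\mathcal H$.
\item[(b)] If $\abs x\leq2\sqrt d$ and $\beta x$ is regular, then $0\leq f(x)-Y(x)\leq1/d$.
\end{itemize}
\end{lemma}
\begin{proof}See \Cref{proof:envelope}.\end{proof}

\paragraph{Independent Perturbations}
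Let $M=\lfloor d^{\lfloor K/2\rfloor/8}\rfloor$ in case (G), and $M=\lfloor e^{K/32}\rfloor$ in case (P). Let $X_1,\dots,X_M\sim\mathcal N(0,I)$ be independent of each other and of $S$.

\begin{lemma}\label{lem:decouple}
Suppose that $M\geq d^6$. On an extension of the probability space there are random variables $\mu_i,\zeta_i$ with the following properties.
\begin{itemize}
\item[(a)] With probability at least $0.99$, $Y(X_i)=\mu_i+\zeta_i$ for all $i$.
\item[(b)] The $\zeta_i$ are i.i.d.\ and jointly independent of $(X_j,\mu_j)_{j\leq M}$. Their standard deviation is $\sigma_\zeta\asymp d/(K\sqrt n)$. Their distribution function is uniformly within $O(n^{-1/2})$ of the normal one with the same mean and variance.
\item[(c)] $\E\abs{\mu_i-3d/4}\leq3\sqrt d$.
\end{itemize}
\end{lemma}
\begin{proof}See \Cref{proof:decouple}.\end{proof}

A procedure with far fewer than $M/d^3$ queries cannot predict these $M$ independent variables. This yields the lower bound.

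\begin{proposition}\label{prop:lower}
Inequality \eqref{eq:lower} holds, even if each query returns both $f$ and $\nabla f$.
\end{proposition}
\begin{proof}See \Cref{proof:lower}.\end{proof}

\section{Expected Objective Decrease without Rank Correlation}\label{sec:descent}

The purpose of the Kendall rule is to secure progress. We now show that progress is available at a much lower price.

Let $w_1\geq\dots\geq w_\lambda\geq0$, $w_1>w_\lambda$ and $\sum_iw_i=1$. Following \cite{akimoto}, put
\begin{align*}
u(p)&=\lambda\sum_{i=1}^\lambda w_i\binom{\lambda-1}{i-1}p^{i-1}(1-p)^{\lambda-i},\\
M_w&=\sum_{i=1}^\lambda w_i\Bigl(1-\frac{2i}{\lambda+1}\Bigr)>0,
\end{align*}
and let $U_u$ be the variance of $u$ under the uniform distribution on $[0,1]$.

\begin{theorem}\label{thm:descent}
Let $d\geq1$, $\kappa\geq1$, $f\in\Fk$ and $\theta=(0,I)$.
\begin{itemize}
\item[(a)] Among all surrogates whose level sets are Lebesgue null, including $f$ itself, $g=\Pi_2f$ minimizes $\nabla J(\theta)^\T\E[\Delta_g]$.
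\item[(b)] Let $N\geq D_2\max\{8\ln(20D_2),\,960\kappa U_u/M_w^2\}$. With probability at least $0.9$, the surrogate $g=\hat f_2$ satisfies, for all $0<\alpha<1$,
\begin{multline*}
\E[J(\theta+\alpha\Delta_g)\mid g]-J(\theta)\\
\leq-\alpha\frac{M_w\sqrt d}{12}+\frac{\alpha^2}2\kappa\lambda w_1d(d+2).
\end{multline*}
\end{itemize}
\end{theorem}
\begin{proof}See \Cref{proof:descent}.\end{proof}

Part (a) rests on the fact that $f$ and $\Pi_2f$ induce the same gradient of $J$, a principle known in policy search as compatible function approximation \cite{sutton}. For fixed weights, part (b) needs a number of evaluations of order $d^2(\kappa+\ln d)$.

By \Cref{thm:main}, in high dimension there is an $f\in\Fk$ on which this surrogate has $\tau(f,g)=O(\ln d/\sqrt\kappa)$ with probability above $1/3$. Hence, with probability above $1/5$, it both guarantees a decrease for small $\alpha$ and has such a small coefficient. If $\kappa$ is large compared with $\ln^2d$, a fixed Kendall threshold rejects this surrogate, and no polynomial budget guarantees an acceptable replacement.

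\section{Conclusion}

We determined the worst-case price of the rank correlation assumed in the theory of surrogate-assisted IGO. It is exponential in $\sqrt\kappa\,\bar\tau/(1-\bar\tau)$, and polynomial regression is optimal up to logarithmic factors in the exponent and polynomial factors in $d$. Monotone improvement, in contrast, has polynomial cost. This suggests judging a surrogate by the update that it induces rather than by its whole ranking.

Several limitations remain. First, for thresholds bounded away from zero, the leading terms of \eqref{eq:lower} and \eqref{eq:upper} differ by a factor of order $\min\{\sqrt\kappa,\ln d\}$. We do not know which one is sharp when both quantities grow. Second, neither the constants nor the exponent $6$ in \Cref{asm} have been optimized, and the bounds are not numerical predictions for small $d$. Third, the lower bound concerns the worst function for a prescribed sampling distribution. It does not exclude savings where $f$ is nearly quadratic on the sampled region. Finally, \Cref{thm:descent} is a statement about one iteration and does not prove convergence.

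\appendix

\section{Proof}

\subsection{Proof of \Cref{lem:tail}}\label{proof:tail}

Let $H=\nabla^2f(X)$ and $\bar H=\E H$. The Hermite expansion gives
\begin{gather*}
\norm{\nabla f}^2=\sum_jjW_j,\qquad\E\Tr H^2=\sum_jj(j-1)W_j,\\
\Tr\bar H^2=2W_2 .
\end{gather*}
The spectrum of $H$ lies in $[1,\kappa]$, so $H^2\preceq(\kappa+1)H-\kappa I$. Also, $(\kappa+1)t-\kappa\leq(\kappa+1)^2t^2/(4\kappa)$ for all real $t$. Hence
\begin{align*}
\sum_{j\geq3}j(j-1)W_j&\leq\Tr\bigl((\kappa+1)\bar H-\kappa I-\bar H^2\bigr)\\
&\leq\frac{(\kappa-1)^2}{4\kappa}\Tr\bar H^2,
\end{align*}
which implies the first claim. Since $\bar H\succeq I$, we have $W_2\geq d/2$ and $\E\Tr H^2\leq\kappa\Tr\bar H\leq2\kappa W_2$. Thus $\norm{\nabla f}^2\leq W_1+\E\Tr H^2\leq2\kappa\sigma_f^2$.\qed

\subsection{Proof of \Cref{lem:ls}}\label{proof:ls}

Write $D=D_k$, $e=f-\Pi_kf$ and $\psi_i=\psi(z_i)$. The coefficient vector $v$ of $\hat f_k-\Pi_kf$ solves $Bv=b$, where
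\begin{equation*}
B=\frac DN\sum_i\frac{\psi_i\psi_i^\T}{\abs{\psi_i}^2},\qquad b=\frac DN\sum_i\frac{e(z_i)\psi_i}{\abs{\psi_i}^2}.
\end{equation*}
The matrix $B$ has mean $I$ and is a sum of independent positive semidefinite matrices of norm $D/N$. By the matrix Chernoff bound \cite{tropp}, $B\succeq I/2$ except with probability $De^{-N/(8D)}\leq0.05$. The summands of $b$ are centered, so $\E\abs b^2=D\norm e^2/N$. Markov's inequality gives $\abs b^2\leq20D\norm e^2/N$ with probability at least $0.95$. On both events, $\abs v^2\leq4\abs b^2$ proves the claim.\qed

\subsection{Proof of \Cref{lem:rank}}\label{proof:rank}

We use the second-order Poincar\'e method \cite{chatterjee,np}. Let $T_th(x)=\E h(e^{-t}x+\sqrt{1-e^{-2t}}X)$ be the Ornstein--Uhlenbeck semigroup, and define
\begin{equation*}
V_h=\int_0^\infty e^{-t}\,T_t\nabla h\,\mathrm dt,\qquad\Gamma_{f,h}=\nabla f^\T V_h .
\end{equation*}
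Then $\E\Gamma_{f,h}=\Cov(f,h)$. We need two known facts \cite[Theorems 5.1.3 and 6.1.2]{np}. Let $F_1,F_2$ be functions of a standard Gaussian vector, with mean zero, variance one, densities, and gradients in $L^4$.
\begin{itemize}
\item The Kolmogorov distance of $F_1$ from $\mathcal N(0,1)$ is at most $(\Var\Gamma_{F_1,F_1})^{1/2}$.
\item If $Z$ is centered Gaussian with the covariance of $(F_1,F_2)$, and $\chi\in C^2(\R^2)$ has second derivatives bounded by $L$, then
$\abs{\E\chi(F_1,F_2)-\E\chi(Z)}\lesssim L\max_{i,j}(\Var\Gamma_{F_i,F_j})^{1/2}$.
\end{itemize}

For $h\in\Fk$, we have $\norm{V_h}\leq\norm{\nabla h}$, and the Jacobian of $V_h$ has operator norm at most $\kappa/2$. The Gaussian Poincar\'e inequality and \Cref{lem:tail} give
\begin{equation}\label{eq:gamma}
\frac{(\Var\Gamma_{f,h})^{1/2}}{\sigma_f\sigma_h}\leq\frac{\kappa\norm{\nabla h}+\frac\kappa2\norm{\nabla f}}{\sigma_f\sigma_h}\leq3\delta .
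\end{equation}

Apply the second fact to the standardized versions of $f(X)-f(X')$ and $h(X)-h(X')$. Each of their $\Gamma$-terms is the average of two independent copies of a normalized term bounded in \eqref{eq:gamma}. For $0<\eta\leq1$, the function $\sgn(t_1)\sgn(t_2)$ lies between two smooth $[-1,1]$-valued functions that have second derivatives $O(\eta^{-2})$ and coincide with it when $\abs{t_1},\abs{t_2}\geq\eta$. Therefore
\begin{equation*}
\abs{\tau(f,h)-\E[\sgn Z_1\sgn Z_2]}\lesssim\eta+\delta/\eta^2 .
\end{equation*}
Sheppard's formula and the choice $\eta=\delta^{1/3}$ prove \eqref{eq:arcsin}.

Let $e=g-h$. The signs of $g(X)-g(X')$ and $h(X)-h(X')$ agree unless $\abs{h(X)-h(X')}\leq2\max\{\abs{e(X)},\abs{e(X')}\}$. By symmetry, this event has probability at most
\begin{equation*}
2\Pr\bigl[\abs{h(X')-h(X)}\leq2\abs{e(X)}\bigr].
\end{equation*}
Condition on $X$ and apply the first fact to $h(X')$. The result is $O(\E\abs{e(X)}/\sigma_h+\delta)$, which proves \eqref{eq:perturb}.\qed

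\subsection{Proof of \Cref{prop:quad}}\label{proof:quad}

The function $q=\Pi_2f$ has Hessian $\bar H$, so $q\in\Fk$. Since $\corr(f,q)=\sigma_q/\sigma_f$ and $\sigma_q^2\geq W_2$, \Cref{lem:tail} gives
\begin{equation*}
\arcsin\corr(f,q)=\arctan\frac{\sigma_q}{\norm{f-q}}\geq\arctan\frac{\sqrt{12\kappa}}{\kappa-1}.
\end{equation*}
By \Cref{lem:ls}, $\norm{\hat f_2-q}/\sigma_q\lesssim\sqrt{\kappa/d}\leq\delta$ with probability at least $0.9$. \Cref{lem:rank} yields the first inequality. For the second, the main term is at least $\frac2\pi(1+\kappa/12)^{-1/2}\geq0.8/\sqrt\kappa$, and \Cref{asm} gives
\begin{equation}\label{eq:delta}
\delta^{1/3}\leq c_0^{-1/6}\kappa^{-1/2},\qquad\delta\leq c_0^{-1/2}(1-\bar\tau).
\end{equation}
The error term is thus at most $0.3/\sqrt\kappa$ for large $c_0$.\qed

\subsection{Proof of \Cref{prop:upper}}\label{proof:upper}

Let $L$ be a large absolute constant, and note that $\ln D_k\leq k\ln(d+1)$. Each of the following procedures succeeds with probability at least $0.9$.

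\emph{Case 1: $\bar\tau\leq1/(2\sqrt\kappa)$.} Use \Cref{prop:quad}.

\emph{Case 2: $\bar\tau\geq1/30$.} Take $k=\lceil L\sqrt\kappa/(1-\bar\tau)\rceil$ and $N=\lceil80D_k\ln(20D_k)\rceil$. \Cref{lem:tail,lem:ls} give $\norm{\hat f_k-f}\leq2(1-\bar\tau)\sigma_f/L$. By \eqref{eq:perturb} with $h=f$, and by \eqref{eq:delta},
\begin{equation*}
1-\tau(f,\hat f_k)\lesssim(1-\bar\tau)(L^{-1}+c_0^{-1/2}).
\end{equation*}
Hence $\tau(f,\hat f_k)\geq\bar\tau$, and $k\lesssim\omega\sqrt\kappa$.

\emph{Case 3: $1/(2\sqrt\kappa)<\bar\tau<1/30$.} Let $s=\lceil20\bar\tau\sqrt\kappa\rceil\geq10$ and $h=e^{2/s}T_{1/s}f$. Since $\nabla^2h=T_{1/s}\nabla^2f$, we have $h\in\Fk$. The operator $T_t$ multiplies the Hermite component of degree $j$ by $e^{-jt}$. Therefore $\sigma_h^2\geq W_2$ and, by \Cref{lem:tail},
\begin{align*}
\corr(f,h)&=\frac{\sum_je^{-j/s}W_j}{\sigma_f(\sum_je^{-2j/s}W_j)^{1/2}}\geq\frac{(\sum_{j\leq s}W_j)^{1/2}}{e\,\sigma_f}\\
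&\geq\frac1e\Bigl(1+\frac{\kappa}{2s^2}\Bigr)^{-1/2}\geq\frac{20\bar\tau}{e}.
\end{align*}
Now \eqref{eq:arcsin} and \eqref{eq:delta} give $\tau(f,h)\geq3\bar\tau$.

Let $k=\lceil s\ln(L/\bar\tau^2)\rceil$ and $N=\lceil80L^2\bar\tau^{-4}D_k\ln(20D_k)\rceil$, and output the polynomial $g=e^{2/s}T_{1/s}\hat f_k$. \Cref{lem:tail} gives $\norm{f-\Pi_kf}\leq\sigma_h/\bar\tau$. With \Cref{lem:ls},
\begin{align*}
\norm{g-h}&\leq e^{2/s}\bigl(\norm{\hat f_k-\Pi_kf}+e^{-k/s}\norm{f-\Pi_kf}\bigr)\\
&\leq3\bar\tau\sigma_h/L .
\end{align*}
By \eqref{eq:perturb} and \eqref{eq:delta}, $\tau(f,g)\geq\bar\tau$. Finally, $k\lesssim\omega\sqrt\kappa\ln(2/\bar\tau)$ and $\bar\tau^{-4}\leq16\kappa^2\leq d$.

In all three cases $\ln N\lesssim k\ln d$, where $k$ is the degree used.\qed

\subsection{Proof of \Cref{lem:regular}}\label{proof:regular}

By stationarity, let $y=0$. Put $R(v)=S(v)-S(0)-\nabla S(0)^\T v$. We first prove a local estimate: for each $t\geq d$, with probability at least $1-e^{-t}$,
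\begin{equation}\label{eq:local}
\abs{S(0)}+\abs{\nabla S(0)}+\sup_{0<\abs v\leq1}\frac{\abs{R(v)}}{\abs v^2}\lesssim t .
\end{equation}

\emph{Case (G).} The spectral measure of $G$ is $\mathcal N(0,I)$. Consider $Z(v,e)=e^\T\nabla^2G(v)e$ for $\abs v\leq1$ and $\abs e=1$. It has variance $3$, and
\begin{align*}
&\E\abs{Z(v,e)-Z(v',e')}^2\\
&\quad=\E\abs[\big]{(X^\T e)^2\exp(\mathrm iX^\T v)-(X^\T e')^2\exp(\mathrm iX^\T v')}^2\\
&\quad\lesssim\abs{v-v'}^2+\abs{e-e'}^2 .
\end{align*}
The Sudakov--Fernique inequality, applied against a linear process on $\R^{2d}$, gives $\E\sup Z\lesssim\sqrt d$. By Gaussian concentration and symmetry, $\sup\abs Z\lesssim\sqrt t$ except with probability $e^{-2t}$. The same bound holds for $G(0)\sim\mathcal N(0,1)$ and $\nabla G(0)\sim\mathcal N(0,I)$. Multiplication by $\sqrt d\leq\sqrt t$ gives \eqref{eq:local}.

\emph{Case (P).} Let $\nu$ be the intensity measure, $\ell_\xi=(d-\abs\xi^2)/2$ and $\ell_\xi^-=\max\{-\ell_\xi,0\}$. For all real $s$,
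\begin{equation}\label{eq:nu}
\nu\{\ell_\xi\geq s\}=n(1-2s/d)_+^{d/2}\leq ne^{-s}.
\end{equation}
The contribution of a point $\xi$ to $R(v)$ is
\begin{equation}\label{eq:contribution}
\phi(\ell_\xi+\xi^\T v-\abs v^2/2)-\phi(\ell_\xi)-\phi'(\ell_\xi)\xi^\T v .
\end{equation}
Let $Z_0$ be the number of points with $\ell_\xi>0$, which is Poisson with mean $n$. Convexity of $\phi$ gives
\begin{equation}\label{eq:below}
R(v)\geq-Z_0\abs v^2/2\qquad\text{for all }v\in\R^d .
\end{equation}
The exponential formula for Poisson processes, \eqref{eq:nu} and $\phi(s)\leq s_+$ give $\ln\E\exp(S(0)/2)\leq n$. Hence $Z_0+S(0)\lesssim t$ except with probability $e^{-2t}$.

For the upper bound on $R$, let $0<\abs v\leq1$ and $e=v/\abs v$. Deleting $-\abs v^2/2$ does not decrease \eqref{eq:contribution}. The resulting expression is at most $(\xi^\T v)^2/2$, and it vanishes if $\abs{\xi^\T e}\leq\ell^-_\xi$. Thus
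\begin{equation*}
R(v)\leq\frac{\abs v^2}2Q(e),\qquad Q(e)=\sum_{\xi\in\Xi}\bigl(2\abs{\xi^\T e}-\ell_\xi^-\bigr)_+^2 .
\end{equation*}
Take a $\frac12$-net $\mathcal E$ of the unit sphere with at most $5^d$ points. The function $Q$ is convex on $\R^d$, and $\conv(2\mathcal E)$ contains the unit ball. It therefore suffices to bound $Q(2e)$ for $e\in\mathcal E$.

A point contributes to $Q(2e)$ only if $4\abs{\xi^\T e}>\ell_\xi^-$, which forces $\abs\xi^2\leq2d$ when $d\geq128$. On a sphere of squared radius at most $2d$, the even moments of $\xi^\T e$ are at most those of $\mathcal N(0,2)$. The spherical average of $\exp((\xi^\T e)^2/8)$ is therefore at most $\sqrt2$. By the exponential formula and \eqref{eq:nu},
\begin{align*}
\ln\E\exp\frac{Q(2e)}{256}&\leq\int\exp\Bigl(\frac{(\xi^\T e)^2}{16}\Bigr)\ind{4\abs{\xi^\T e}>\ell^-_\xi}\,\mathrm d\nu\\
&\leq\sqrt2\int\exp\Bigl(-\frac{(\ell^-_\xi)^2}{256}\Bigr)\mathrm d\nu\lesssim n .
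\end{align*}
A union bound over $\mathcal E$ gives $\sup_{\abs e=1}Q(e)\lesssim t$ except with probability $e^{-2t}$. Finally, $S\geq0$ implies $\abs{\nabla S(0)}\leq S(0)+\sup_{\abs v=1}R(v)$. This proves \eqref{eq:local}.

\emph{From local to global.} For $j\geq1$, cover the ball of radius $2^j$ by $(3\cdot2^j)^d$ unit balls, and apply \eqref{eq:local} at their centers with $t=4jd$. The total failure probability is at most $\sum_{j\geq1}e^{-2jd}\leq e^{-d}$. Outside this event, $\abs{S(v)}\lesssim jd\leq d\abs v^2$ whenever $2^{j-1}\leq\abs v\leq2^j$. Together with \eqref{eq:local} for $t=d$, this gives $\abs{R(v)}\lesssim d\abs v^2$ for all $v$, which settles case (G). In case (P), the left inequality in \eqref{eq:regular} follows from \eqref{eq:below} and $\Pr[Z_0>2n]\leq e^{-n/3}$.\qed

\subsection{Proof of \Cref{lem:envelope}}\label{proof:envelope}

Let $\Lambda=\kappa-1\geq1$ and $p_{a,b}(z)=\frac\Lambda2\abs{z-a}^2+b$. Let $\mathcal G$ be the grid of all $(a,b)\in\R^d\times\R$ whose coordinates lie in $d^{-5}\mathbb Z\cap[-d^5,d^5]$. For $\mathcal A\subseteq\mathcal G$, define
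\begin{equation*}
h_{\mathcal A}(z)=\frac12\abs z^2+\min_{(a,b)\in\conv\mathcal A}p_{a,b}(z),
\end{equation*}
with $h_\emptyset(z)=\abs z^2/2$. The minimum is a Moreau envelope of a polyhedral convex function. It is therefore convex, and its gradient is $\Lambda$-Lipschitz and equals $\Lambda(z-a)$ at the minimizing $(a,b)$. Hence $\mathcal H=\{h_{\mathcal A}:\mathcal A\subseteq\mathcal G\}$ is a subset of $\Fk$.

(a) By Carath\'eodory's theorem, the minimizer at $z$ lies in $\conv\mathcal A'$ for some $\mathcal A'\subseteq\mathcal A$ with at most $d+2$ elements. Then $h_{\mathcal A}$ and $h_{\mathcal A'}$ have the same value and gradient at $z$. The number of possible sets $\mathcal A'$ is at most $(\abs{\mathcal G}+1)^{d+2}=\exp(O(d^2\ln d))\leq\exp(d^3)$.

(b) Let $F(z)=Y(z)-\abs z^2/2$. Take $f=h_{\mathcal A}$, where $\mathcal A$ consists of all $(a,b)\in\mathcal G$ with $p_{a,b}\geq F$ on $\R^d$. Let $x$ be as in the statement. By \eqref{eq:regular}, $d/n\leq\kappa$ and $\kappa\geq2$,
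\begin{equation}\label{eq:touch}
\begin{split}
0&\leq F(x+v)-F(x)-\nabla F(x)^\T v\\
&\leq\Bigl(\frac14+\frac\kappa{16}\Bigr)\abs v^2\leq\Bigl(\frac\Lambda2-\frac18\Bigr)\abs v^2
\end{split}
\end{equation}
for all $v$. Regularity also gives $\abs{F(x)},\abs{\nabla F(x)}\leq d^2$.

Obtain $a$ by rounding $x-\nabla F(x)/\Lambda$ to the grid, so that $\abs{\nabla p_{a,b}(x)-\nabla F(x)}\leq d^{-3}$. Choose $b\in d^{-5}\mathbb Z$ with $p_{a,b}(x)-F(x)\in[\frac1{2d},\frac1d]$. The bounds on $F(x)$ and $\nabla F(x)$ ensure that $(a,b)\in\mathcal G$. By \eqref{eq:touch},
\begin{equation*}
p_{a,b}(x+v)-F(x+v)\geq\frac1{2d}-\frac{\abs v}{d^3}+\frac{\abs v^2}8>0 .
\end{equation*}
Thus $(a,b)\in\mathcal A$ and $f(x)\leq Y(x)+1/d$.

Conversely, the tangent plane $l$ of $F$ at $x$ lies below $F$, and hence below all paraboloids from $\mathcal A$. The condition $p_{a,b}\geq l$ is equivalent to $b\geq l(a)+\abs{\nabla l}^2/(2\Lambda)$. This describes a half-space in $(a,b)$, so it holds on $\conv\mathcal A$. Therefore $f(x)\geq Y(x)$.\qed

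\subsection{Proof of \Cref{lem:decouple}}\label{proof:decouple}

Let $y_i=\beta X_i$. Since $\ln M\leq\sqrt d\ln d$, chi-square tail bounds show that, with probability at least $0.999$,
\begin{equation}\label{eq:spread}
\abs{y_i}^2\geq K/2,\qquad\abs{y_i-y_j}^2\geq K\quad\text{for all }i\neq j .
\end{equation}

\emph{Case (G).} Let $k=\lfloor K/2\rfloor$. Given the $X_i$, the covariance matrix of $(G(y_i))_i$ is
\begin{equation*}
\Sigma_{ij}=e^{-(\abs{y_i}^2+\abs{y_j}^2)/2}\sum_{l\geq0}\frac{(y_i^\T y_j)^l}{l!}.
\end{equation*}
Each term of the series is a positive semidefinite matrix. Thus $\Sigma\succeq\Sigma'$, where $\Sigma'$ retains the terms with $l\geq k$. The entry $\Sigma'_{ii}$ is the probability that a Poisson variable with mean $\abs{y_i}^2$ is at least $k$, so $\Sigma'_{ii}\geq1/2$ under \eqref{eq:spread}. If $\gamma_{ij}$ is the cosine of the angle between $X_i$ and $X_j$, then $\abs{\Sigma'_{ij}}\leq\abs{\gamma_{ij}}^k$. For $i\neq j$,
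\begin{equation*}
\E\gamma_{ij}^{2k}\leq(2k/d)^k\leq d^{-k/2}\leq M^{-4}.
\end{equation*}
The off-diagonal part of $\Sigma'$ therefore has Frobenius norm at most $1/4$, except with probability $16/M^2$. Hence $\Sigma\succeq I/4$ with probability at least $0.99$.

On this event, write $G(y_i)=G_i'+\eta_i/2$, where $G'\sim\mathcal N(0,\Sigma-I/4)$ and $\eta\sim\mathcal N(0,I)$ are independent given the $X_i$. Off this event, let $G'=0$ and draw $\eta$ afresh. The variables $\mu_i=\frac34\abs{X_i}^2+A\sqrt d\,G_i'$ and $\zeta_i=A\sqrt d\,\eta_i/2$ satisfy (a) and (b). They satisfy (c) because $A\leq1$ in this case.

\emph{Case (P).} The value $S(y_i)$ depends only on the points in the ball $B_i$ of radius $\sqrt d$ around $y_i$. Given the $X_i$, define $\Xi_i$ to be $\Xi$ on $B_i\setminus\bigcup_{j\neq i}B_j$, and a fresh Poisson process of the same intensity on the rest of $B_i$. These processes are independent. Let $\zeta_i$ be the value of $A\,S(y_i)$ computed from $\Xi_i$, and let $\mu_i=\frac34\abs{X_i}^2$, which satisfies (c).

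The $\zeta_i$ are conditionally i.i.d., with a law that does not depend on the $X_i$. By \eqref{eq:nu}, $\int\phi(\ell_\xi)^2\mathrm d\nu\asymp n$ and $\int\phi(\ell_\xi)^3\mathrm d\nu\lesssim n$. The Berry--Esseen theorem for compound Poisson variables gives (b).

Under \eqref{eq:spread}, $B_i\cap B_j$ lies in a ball of squared radius $d-K/4$, so $\nu(B_i\cap B_j)\leq ne^{-K/8}\leq nM^{-4}$. The probability that some overlap contains an original or a fresh point is then at most $2n/M^2$. This proves (a).\qed

\subsection{Proof of \Cref{prop:lower}}\label{proof:lower}

For each field, let $K=c\,\omega\sqrt{d/n}$, where the absolute constant $c\leq1$ is chosen below. \Cref{asm} gives $K\leq\omega\sqrt\kappa\leq\sqrt d$. We claim that
\begin{equation}\label{eq:claim}
\ln N^*\geq\begin{cases}(K\ln d)/32-7\ln d&\text{in case (G)},\\ K/32-7\ln d&\text{in case (P)}.\end{cases}
\end{equation}
The average of these two bounds is \eqref{eq:lower} with $c_1=c/64$. The claim is trivial for $K<1$. For $K\geq1$ it follows from $N^*\geq M/d^6$, so we may assume that $M\geq d^6$.

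Suppose that a procedure with at most $M/d^6$ queries succeeds with probability at least $2/3$ on every member of $\Fk$. Run it on the random $f$ of \Cref{lem:envelope}, and fix its internal randomness so that it still succeeds with probability at least $2/3$. By \Cref{lem:envelope}(a), its output lies in a deterministic set $\mathcal O$ with $\abs{\mathcal O}\leq\exp(M/d^3)$.

\emph{Step 1: a bound for all possible outputs.}
Take $X_i,\mu_i,\zeta_i$ from \Cref{lem:decouple} and put $Y_i=\mu_i+\zeta_i$. We have $\ln M\leq\sqrt d\ln d$ and $n\geq d^{5/6}$. By \Cref{lem:regular} and a chi-square tail bound, with probability at least $0.99$ all $\beta X_i$ are regular and all $\abs{X_i}\leq2\sqrt d$. Hence, with probability at least $0.98$,
\begin{equation}\label{eq:close}
0\leq f(X_i)-Y_i\leq1/d\quad\text{for all }i .
\end{equation}
For $g\in\mathcal O$, let $s_{ij}=\sgn(g(X_i)-g(X_j))$. Write $\langle\cdot\rangle$ for the average over pairs $i<j$, and define
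\begin{align*}
\hat\tau_g&=\bigl\langle s_{ij}\sgn(f(X_i)-f(X_j))\bigr\rangle,\\
\Psi_g&=\bigl\langle\abs{s_{ij}}-2\,\ind{s_{ij}(Y_i-Y_j)<-1/d}\bigr\rangle .
\end{align*}
Under \eqref{eq:close}, we have $\hat\tau_g\leq\Psi_g$.

Condition on $(X_i,\mu_i)_{i\leq M}$, and let $p_{ij}$ be the conditional probability that $\abs{\zeta_i-\zeta_j}\leq\abs{\mu_i-\mu_j}+1/d$. Since $\zeta_i-\zeta_j$ is symmetric, the conditional mean of $\Psi_g$ is at most $\bar p=\langle p_{ij}\rangle$, which does not depend on $g$. Changing one $\zeta_i$ changes $\Psi_g$ by at most $4/M$. By McDiarmid's inequality and a union bound,
\begin{equation*}
\Pr\Bigl[\max_{g\in\mathcal O}\Psi_g>\bar p+\frac1d\Bigr]\leq\exp\Bigl(\frac M{d^3}-\frac M{8d^2}\Bigr)\leq0.01 .
\end{equation*}
The function $f$ and the actual output $g$ are independent of the $X_i$. Given $f$, the statistic $\hat\tau_g$ is a U-statistic with mean $\tau(f,g)$ and variance at most $2/M$. By Chebyshev's inequality, it is within $1/d$ of its mean with probability at least $0.99$. Altogether,
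\begin{equation}\label{eq:taubound}
\Pr[\tau(f,g)\leq\bar p+2/d]\geq0.96 .
\end{equation}

\emph{Step 2: a bound on $\bar p$.}
Let $r=\sqrt d/\sigma_\zeta$, so that $r\asymp K\sqrt{n/d}=c\omega$. Since $K\geq1$, $n\geq\sqrt d$ and $\omega\leq\sqrt d$, we have $n^{-1/2}\lesssim r\lesssim\sqrt d$. In particular, $\sigma_\zeta\geq1/d$. By \Cref{lem:decouple}(c), with probability at least $0.99$,
\begin{equation*}
\frac1M\sum_i\abs{\mu_i-3d/4}\leq300\sqrt d .
\end{equation*}
Work on this event. The normal approximation in \Cref{lem:decouple}(b) gives $\bar p\lesssim r+n^{-1/2}\lesssim r$, and thus $\bar p\lesssim\min\{1,r\}$.

At least half of the $\mu_i$ lie in an interval of length $1200\sqrt d$. Cut it into $\lceil1200r\rceil$ pieces of length at most $\sigma_\zeta$. Since $M\geq d^6$, the Cauchy--Schwarz inequality shows that a fraction $\gtrsim1/(1+r)$ of all pairs lie in a common piece. For such pairs,
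\begin{equation*}
1-p_{ij}\geq\Pr[\abs{\zeta_1-\zeta_2}>2\sigma_\zeta]\geq1/10 .
\end{equation*}
Hence $1-\bar p\gtrsim1/(1+r)$, and
\begin{equation*}
\frac{\bar p}{1-\bar p}\lesssim(1+r)\min\{1,r\}\leq2r\lesssim c\omega .
\end{equation*}
The hidden constants do not depend on $c$. Fix $c$ so that $\bar p/(1-\bar p)\leq\omega/2$. Since $K\geq1$ implies $\omega\geq\kappa^{-1/2}\geq d^{-1/2}$, and $\omega\leq\sqrt d$,
\begin{equation*}
\bar\tau-\bar p\geq\frac{\omega}{(1+\omega)(2+\omega)}\geq\frac1{8\sqrt d}>\frac2d .
\end{equation*}
With \eqref{eq:taubound}, this gives $\tau(f,g)<\bar\tau$ with probability at least $0.95$, a contradiction. This proves \eqref{eq:claim}.\qed

\subsection{Proof of \Cref{thm:descent}}\label{proof:descent}

Let $q=\Pi_2f$ and $\bar H=\E\nabla^2f(X)$. At $\theta=(0,I)$ we have $\nabla J=(\E\nabla f(X),\bar H/2)$. Its inner product with $(x,xx^\T-I)$ equals $q(x)-\E q(X)$.

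For $g$ with null level sets, let $P_g$ be the distribution function of $g(X)$ and $u_g=u(P_g(g(X)))$. By \cite[Proposition~1]{ode}, $\E[\Delta_g]=\E[u_g\cdot(X,XX^\T-I)]$. Therefore
\begin{equation}\label{eq:cov}
\nabla J^\T\E[\Delta_g]=\Cov(u_g,q(X)).
\end{equation}

(a) The variable $P_g(g(X))$ is uniform for every such $g$, and $u$ is decreasing. By the rearrangement inequality, \eqref{eq:cov} is smallest for $g=q$.

(b) Every non-constant polynomial $g$ of degree at most two satisfies
\begin{equation}\label{eq:akimoto}
\Cov(u_g,g(X))\leq-\frac{M_w}2\E\abs{g(X)-g(X')}\leq-\frac{\sqrt2}6M_w\sigma_g .
\end{equation}
This is shown in the proof of \cite[Lemma~5.1]{akimoto}. That proof uses the monotonicity of $u$ and the bound $15$ on the kurtosis of $g(X)$, but not the convexity of $g$.

Let $\eta=M_w/(12\sqrt{U_u})$. Since $M_w=\int_0^1u(p)(1-2p)\,\mathrm dp\leq\sqrt{U_u/3}$, we have $\eta\leq1/20$. By \Cref{lem:tail,lem:ls}, whose proofs do not use \Cref{asm}, $g=\hat f_2$ satisfies $\norm{g-q}\leq\eta\sigma_q$ with probability at least $0.9$. Then \eqref{eq:cov}, \eqref{eq:akimoto} and $\sigma_q^2\geq d/2$ give
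\begin{align*}
\nabla J^\T\E[\Delta_g\mid g]&\leq-\frac{\sqrt2}6M_w(1-\eta)\sigma_q+\sqrt{U_u}\,\eta\sigma_q\\
&\leq-\frac{M_w\sigma_q}8\leq-\frac{M_w\sqrt d}{12}.
\end{align*}

Write $\Delta_g=(\Delta_m,\Delta_C)$. We have $I+\alpha\Delta_C\succeq(1-\alpha)I\succ0$. The matrix $B=(I+\alpha\Delta_C)^{1/2}-I$ satisfies $B\preceq\alpha\Delta_C/2$ and $\norm B_F\leq\alpha\norm{\Delta_C}_F$. Apply the smoothness of $f$ and Gaussian integration by parts to $J(\theta+\alpha\Delta_g)=\E_Xf(X+\alpha\Delta_m+BX)$. Since $\bar H\succeq0$,
\begin{align*}
&J(\theta+\alpha\Delta_g)-J(\theta)\\
&\quad\leq\alpha\,\E[\nabla f]^\T\Delta_m+\Tr(\bar HB)+\frac\kappa2\bigl(\alpha^2\abs{\Delta_m}^2+\norm B_F^2\bigr)\\
&\quad\leq\alpha\nabla J^\T\Delta_g+\frac{\kappa\alpha^2}2\bigl(\abs{\Delta_m}^2+\norm{\Delta_C}_F^2\bigr).
\end{align*}
By Jensen's inequality, the last bracket is at most $w_1\sum_i(\abs{x_i}^2+\norm{x_ix_i^\T-I}_F^2)$, whose mean is $\lambda w_1d(d+2)$. Taking expectations proves (b).\qed

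\end{document}
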